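# The VC Dimension of Occlusion Governs Uniformly Stable Multi-View Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $N$ sensors measures a $K$-sparse vector of length $T\ge16K$, each sensor through its own unknown binary mask. We ask how many measurements are needed for one set of matrices to recover every such vector, under all admissible masks and bounded noise. Suppose that the masks belong to a known family containing the unblocked mask, and let $d\ge1$ be the smaller of $K$ and its Vapnik–Chervonenkis (VC) dimension. Suppose also that every nonzero entry is seen by at least a fixed fraction $q\le1/2$ of the sensors. For every such family, at any small fixed relative accuracy and a sufficiently large constant noise amplification, the optimal number of measurements per sensor has order $d+K\log(eT/K)/N$. The lower bound covers all power-normalized linear designs. The upper bound is attained with Gaussian matrices by a decentralized algorithm that uses the family only through linear optimization. With $d\log(eK/d)$ in place of $d$, the algorithm converges geometrically from zero to an error proportional to the noise. This second bound is optimal, and the algorithm runs in polynomial time, for unrestricted masks, for a limited number of blocked entries, and for a limited number of shadows of any width.**

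***Index Terms*—Multi-view sparse recovery, distributed compressed sensing, occlusion, VC dimension, uniform recovery, global convergence.**

## I. Introduction

Sensors at different locations see different parts of a scene, and they rarely know in advance which parts are hidden. Tian, Zhang and Hanzo [1] described this situation by a factored joint sparsity model, in which each sensor measures the entrywise product of a common sparse vector and a private binary mask. Environment sensing under occlusion [2] is a typical application. The purpose of cooperation is to let each sensor take far fewer measurements than it would need alone.

Whether this purpose can be achieved in noise, and by an efficient method, was left unresolved. The $\ell_0$ analysis in [1] treats a fixed scene without noise, and it allows about $K/N+1$ measurements per sensor when coverage is even. Its decoder is exhaustive. The guarantees for the practical algorithms in [1] are conditional on the masks at which the iterations are stopped, and the accuracy of those masks is not established.

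Other work covers neighboring models. Blocked entries can be treated as sparse innovations [3], [4] or as sparse differences between nodes [5]. Each sensor then pays for the number of entries it misses, which can be of order $K$ for a single shadow. Ramesh *et al.* [6] recover a common support, but not the vectors, with fewer than $K$ measurements per sensor. Yang [7] recovers amplitudes from phaseless multi-view data by using disjunct matrices, for random amplitudes and sparse outliers. For known sensor profiles, Chun and Adcock [8] give conditions under which the load per sensor falls linearly with $N$. Ni and Strohmer [9] handle unknown profiles from a subspace by lifting. They note that no convex scheme is known to reach the additive count of unknowns in their model.

In this paper we show that the cost of an unknown view is set by the VC dimension of the possible views, however many entries are hidden. Write $H=K\log(eT/K)$. For a fixed visibility fraction $q$, the contributions are as follows.

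- We prove a converse for all normalized sensing matrices. With a common mask family and $q\le1/2$, uniformly stable recovery needs order $d+H/N$ measurements per sensor. Unrestricted masks therefore require order $K$ measurements per sensor, however large the network is.
- We give a decentralized algorithm that converges globally with $O(d\log(eK/d)+H/N)$ Gaussian measurements per sensor. It needs a linear optimization routine for the mask family and upper bounds on the signal and noise norms. It needs no distribution on the masks, minimum amplitude or sample splitting.
- At fixed relative accuracy the logarithmic factor disappears, and the bounds match for every family. For error proportional to the noise, they match for three natural families. With one shadow per sensor and $N\ge H$, order $\log K$ measurements per sensor suffice.

To our knowledge, these are the first matching bounds for uniformly stable recovery in this model. They do not follow from model-based compressed sensing [10], [11] or block-diagonal restricted isometries [12], because the measurement map need not even be injective on the local vectors (Proposition 1).

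Several ingredients are borrowed. Our local search is the projected iteration of [11]. Alternation between shared and private variables, with truncation of large measurements, appears in low-rank recovery [13]. The converse starts from the entropy and pigeonhole idea of discrepancy theory [14], and its sparsity term is a standard packing bound [15].

Section II states the model, and Section III gives the measurement bounds. Sections IV and V present and analyze the algorithm. Section VI treats concrete occlusion models, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\odot$ is the entrywise product. The set $\Sigma_K$ consists of the $K$-sparse vectors in $\mathbb R^T$. We write $e_t$ for a standard basis vector and $\mathbf 1_S$ for the indicator of $S$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

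## II. System Modeling and Problem Formulation

As in [1], sensor $i\in\{1,\dots,N\}$ records

$$y_i=A_iz_i+w_i,\qquad z_i=v_i\odot x,\tag{1}$$

where $x\in\Sigma_K$, $v_i\in\{0,1\}^T$ and $A_i\in\mathbb R^{M_i\times T}$. We take $T\ge16K$ throughout. The noise is arbitrary subject to $\frac1N\sum_i\|w_i\|^2\le\sigma^2$.

**Assumption 1.** *The communication graph is connected.*

**Assumption 2.** *Sensor $i$ knows a family $\mathcal F_i\subseteq\{0,1\}^T$ containing both $v_i$ and the all-ones mask $\mathbf 1$.*

**Assumption 3.** *Each nonzero entry of $x$ is visible to at least $qN$ sensors, where $0<q\le1$.*

A *scene* is a tuple $(x,v_1,\dots,v_N)$ obeying these assumptions. The choice $\mathcal F_i=\{0,1\}^T$ gives the unrestricted masks of [1].

A family *shatters* a set of indices if it realizes every binary pattern on that set. Its VC dimension is the largest size of a shattered set. Put

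$$d=\min\{K,\ \max_i\mathrm{VC}(\mathcal F_i)\},\qquad D=d\log\frac{eK}{d},\qquad H=K\log\frac{eT}{K}.$$

We assume $d\ge1$, since otherwise nothing can be blocked. Note that $\log(eK)\le D\le K$.

A *design* is a tuple $(A_1,\dots,A_N)$, and $\bar M=\frac1N\sum_iM_i$ is its average size. It is *normalized* if

$$\frac1N\sum_i\|A_ie_t\|^2\le2\qquad\text{for all }t.\tag{2}$$

Without such a constraint, noise could be removed by rescaling. The *Gaussian design* has $M_i=M$ and independent $\mathcal N(0,1/M)$ entries.

**Definition 1.** *Let $\epsilon\ge0$ and $L\ge1$. A design is $(\epsilon,L)$-stable if some decoder, given the measurements and any bounds $R>0$ and $\sigma\ge0$, returns $\hat x$ with*

$$\|\hat x-x\|\le\epsilon R+L\sigma$$

*for every scene with $\|x\|\le R$ and every noise of level at most $\sigma$.*

This guarantee is uniform: the scene and the noise may depend on the matrices. For $\epsilon=0$ it includes exact noiseless recovery.

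## III. Conditions to Guarantee Stable Recovery

We begin with necessary conditions. They allow unequal measurement budgets and unlimited computation.

**Theorem 1.** (Converse) *Let a normalized design be $(\epsilon,L)$-stable with $\epsilon\le1/32$.*

a) *We have $\bar M\log(2L)\ge cH/N$.*

b) *If all sensors have the same family and $q\le1/2$, then $\bar M\log(2L)\ge cd$.*

c) *If $\epsilon=0$, $q\le1/2$, and every family contains all masks with at most $b$ zeros, where $1\le b\le K$, then $\bar M\log(2L)\ge cb\log(eK/b)$.*

d) *If $\epsilon=0$, all sensors have the same family and $q\le1-1/N$, then $\bar M\log(2dL)\ge c(1-q)^2d$.*

*Proof.* See Appendix B. □

For unrestricted masks, part b) gives $L\ge\frac12\exp(cK/\bar M)$. Dividing $K$ measurements among many sensors therefore forces exponentially large worst-case noise amplification. This happens even though only the global vector is requested. Part d) shows that the obstruction persists, up to a logarithm, when each entry is hidden from only a small fixed fraction of the sensors.

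The next result is a sufficient condition at every visibility level, down to one sensor per entry.

**Theorem 2.** (Achievability) *Let $r=\lceil qN\rceil$ and*

$$M\ge C\Big(D+\frac Hr+\log\frac{eN}{r}\Big).$$

*With probability at least $1-2e^{-crM}$, the Gaussian design is normalized and every two scenes satisfy*

$$\frac1N\sum_i\|A_i(z_i-z_i')\|^2\ge\frac q{16}\|x-x'\|^2.\tag{3}$$

*On this event the design is $(0,8/\sqrt q)$-stable.*

*Proof.* See Appendix E. □

The right side of (3) involves the global vectors. In general it cannot be replaced by a distance between the local vectors.

**Proposition 1.** *Suppose that $q\le1-1/N$, $M_1<K$, and some mask in $\mathcal F_1$ has more than $M_1$ zeros. Then two scenes have identical noiseless measurements but different local vectors.*

*Proof.* Choose a nonzero $x\in\ker A_1$ supported on $M_1+1$ zeros of that mask. Give sensor 1 either that mask or $\mathbf 1$, and give all other sensors $\mathbf 1$. □

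A uniform algorithm must therefore succeed while some sensors hold entirely wrong masks that fit their data perfectly.

## IV. Algorithm Derivation

### A. Mask Fitting Against a Template

The algorithm accesses $\mathcal F_i$ only through

$$\mathrm{Fit}_i(p,a)\in\arg\min_{v\in\mathcal F_i}\|p-v\odot a\|,\qquad a\in\Sigma_K.$$

Since $v$ is binary, this amounts to minimizing the linear function $\sum_tv(t)\,[a(t)^2-2a(t)p(t)]$, which has at most $K$ nonzero coefficients.

Averaging the local vectors gives the *template* $s=\mu\odot x$, where $\mu=\frac1N\sum_iv_i$ is unknown. The template has the wrong amplitudes, but it determines the masks. On the support of $x$, a visible entry is closer to $s(t)$ than to zero, while a blocked entry equals zero. Hence $\mathrm{Fit}_i(z_i,s)$ agrees with $v_i$ there, whatever the family is. Averaging the fitted masks gives $\mu$, and division gives $x$.

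### B. Limiting the Influence of Unreliable Sensors

The local vectors are not available, so we replace them by back-projection estimates $p_i$. Two tests limit the damage caused by sensors such as the one in Proposition 1. One discards large residuals. The other rejects large changes of mask between the two network averages.

Let $\mathcal T_K$ retain the $K$ entries of largest magnitude, and set

$$\delta=10^{-5}q^5,\qquad\tau_k=\max\{2^{-k}R,\ \epsilon R,\ \sigma/\delta^2\}.$$

**Algorithm 1: Template-Based Recovery**

Start with $\hat x^{(0)}=0$. In round $k=0,1,\dots$, write $\hat x=\hat x^{(k)}$ and $\tau=\tau_k$.

1. *Local search.* Sensor $i$ sets $u_i=\mathbf 1$ and repeats the following update $J=\lceil\log_4(1+\|\hat x\|/\tau)\rceil$ times:
$$u_i\leftarrow\mathrm{Fit}_i\big(u_i\odot\hat x+A_i^\top(y_i-A_i(u_i\odot\hat x)),\ \hat x\big).$$
2. *Residual test.* It computes $\rho_i=y_i-A_i(u_i\odot\hat x)$ and resets $\rho_i=0$ if $\|\rho_i\|>7\tau$. It then forms $p_i=u_i\odot\hat x+A_i^\top\rho_i$.
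3. *Template.* The network computes $s=\mathcal T_K\big(\frac1N\sum_ip_i\big)$.
4. *Mask update.* Sensor $i$ computes $\hat v_i=\mathrm{Fit}_i(p_i,s)$ and resets $\hat v_i=u_i$ if $\|(\hat v_i-u_i)\odot s\|>7\tau$.
5. *Rescaling.* The network computes $\hat\mu=\frac1N\sum_i\hat v_i$ and sets
$$\hat x^{(k+1)}(t)=\frac{s(t)}{\max\{\hat\mu(t),q/2\}}.$$

By Assumption 1, both averages can be computed exactly along a spanning tree, with $O(T)$ numbers sent per edge. Round $k$ costs each sensor $O(k+1)$ matrix–vector products and calls to $\mathrm{Fit}_i$. No sensing matrix is transmitted.

## V. Convergence and Recovery Performance Analysis

**Theorem 3.** (Global Convergence) *Consider the Gaussian design in either of the following cases:*

a) *$\epsilon=0$ and $M\ge C_*(D+H/N)$;*

b) *$0<\epsilon\le1$ and $M\ge C_*(d+H/N)$.*

*Here $C_*$ is bounded by a polynomial in $1/q$ in case a), and in $1/q$ and $1/\epsilon$ in case b). With probability at least $1-2e^{-NM/C_*}$, the design is normalized and Algorithm 1 satisfies*

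$$\|\hat x^{(k)}-x\|\le\max\{2^{-k}R,\ \epsilon R,\ \sigma/\delta^2\}$$

*simultaneously for all $R$ and $\sigma$, all scenes with $\|x\|\le R$, all noise of level at most $\sigma$, and all $k$. In each round, at least $99\%$ of the sensors also satisfy $\|u_i\odot\hat x^{(k)}-z_i\|\le6\tau_k$.*

*Proof.* See Appendix F. □

In particular, the design is $(\epsilon,\delta^{-2})$-stable. When $\epsilon=\sigma=0$, the decoder is the limit of the iterates.

The proof replaces restricted isometry by a weaker property. For every pair of sparse vectors, *most* sensors preserve the geometry of *all* their masked versions. The exceptional sensors may depend on the pair.

Let $\mathcal D_i$ consist of the vectors $\phi(v,v')$, where $v,v'\in\mathcal F_i$ and $\phi:\{0,1\}^2\to\{0,\pm1\}$ acts entrywise. This set is symmetric and contains $0$, $\mathbf 1$, $v$ and $v-v'$. With $E_i=A_i^\top A_i-I$, define

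$$Z_i^\tau(a,a')=\max_{f,f'\in\mathcal D_i}\frac{|\langle f\odot a,\ E_i(f'\odot a')\rangle|}{\max\{\|f\odot a\|,\tau\}\,\max\{\|f'\odot a'\|,\tau\}},$$

where $0/0=0$. This quantity is symmetric in $a,a'$, and $Z_i^\tau\le Z_i^0$. The next two lemmas concern the Gaussian design and any $0<\theta\le1$.

**Lemma 1.** *Let $1\le m\le N$ and $M\ge C\theta^{-3}(D+H/m+\log(eN/m))$. With probability at least $1-2e^{-c\theta^2mM}$,*

$$\sum_{i\in\mathcal I}Z_i^0(a,a')\le\theta m$$

*for all sets $\mathcal I$ of $m$ sensors and all $a,a'\in\Sigma_{2K}$.*

**Lemma 2.** *Let $\kappa\ge1$ and $M\ge C\kappa^4\theta^{-2}(d+H/N)$. With probability at least $1-2e^{-c\theta^2NM/\kappa^4}$,*

$$\sum_{i=1}^NZ_i^\tau(a,a')\le\theta N$$

*for all $\tau>0$ and all $a,a'\in\Sigma_{2K}$ of norm at most $\kappa\tau$.*

*Proof.* See Appendices C and D. □

Let $M^\star(\epsilon)$ be the least $\bar M$ among normalized $(\epsilon,L)$-stable designs. Theorems 1 and 3 together give the main characterization.

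**Corollary 1.** *Fix $q\le1/2$, $L\ge\delta^{-2}$ and $0<\epsilon\le1/32$. For every mask family shared by the sensors,*

$$M^\star(\epsilon)\asymp d+\frac{K\log(eT/K)}N,$$

*and*

$$d+\frac HN\ \lesssim\ M^\star(0)\ \lesssim\ d\log\frac{eK}d+\frac HN.$$

*The implied constants depend only on $q$, $L$ and $\epsilon$.*

## VI. Application to Occlusion Models

Fix $q\le1/2$ and $L\ge\delta^{-2}$, and let $1\le b\le K$. Table I lists three models. In the shadow model, each sensor has its own known ordering of the indices, for example by bearing. The zeros of its mask form at most $b$ intervals in that ordering, with unknown positions and arbitrary widths.

TABLE I. Optimal number of measurements per sensor

| Mask family | $d$ | Computation of $\mathrm{Fit}_i$ | Order of $M^\star(0)$ |
|---|---|---|---|
| Unrestricted | $K$ | Entrywise sign test | $K+H/N$ |
| At most $b$ blocked entries | $b$ | Sorting | $b\log(eK/b)+H/N$ |
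| At most $b$ shadows | $\le2b$ | Dynamic programming | $b\log(eK/b)+H/N$ |

The bound $d\le2b$ holds because $b$ intervals cannot produce $b+1$ zeros separated by ones. Fitting shadows means choosing at most $b$ intervals of maximum total weight among at most $K$ ordered points, which takes $O(bK)$ operations after sorting. Each family contains all masks with at most $b$ zeros, with $b=K$ in the first row. Thus Theorem 1 a), c) and Theorem 3 a) prove the last column, and each round takes polynomially many arithmetic operations.

Scattered blockage of up to $pK$ entries costs order $pK\log(e/p)$ measurements per sensor. A single shadow costs order $\log(eK)$, even if it hides most of the scene. At fixed relative accuracy, with one shadow per sensor and $N\ge H$, Theorem 3 b) needs only a constant number of measurements per sensor.

## VII. Conclusion

For a common mask family and fixed visibility $q\le1/2$, the network shares the cost of the sparse vector, while each sensor pays for the VC dimension of its possible views. This accounting is tight up to constants at fixed accuracy, and a decentralized algorithm attains it.

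Some limits remain. For a general family and $\epsilon=0$, the bounds differ by the factor $\log(eK/d)$. For $q>1/2$, the mask term in the converse requires $\epsilon=0$ and loses a logarithm. The converse concerns uniform recovery and does not exclude smaller budgets for scenes chosen independently of the matrices. Finally, the constants in Theorem 3 are far too large to guide practical tuning, and we do not know whether an efficient method can match the dependence on $q$ in Theorem 2.

## Appendix

### A. Standard Facts

Besides Fano's inequality, we use the following facts. See [16, Chs. 2, 4, 5, 8, 9].

- **(F1) Nets.** In an $m$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/\rho)^m$ points at mutual distances greater than $\rho$. It therefore has a $\rho$-net of at most that size. If a function is a seminorm in each of two arguments, its supremum over two unit balls is at most twice its maximum over $1/4$-nets. The same holds for unit spheres.
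- **(F2) VC bounds.** A family of VC dimension at most $d$ has at most $(en/d)^d$ restrictions to $n\ge d$ points. For $0<\rho<1$, it has a $\rho$-net of size $(2/\rho)^{Cd}$ in $L_2$ of any probability measure.
- **(F3) Bernstein's inequality.** Let $g_1,\dots,g_n$ be independent standard Gaussian vectors, and let $\|u_j\|,\|u_j'\|\le1$. For $0<\theta\le1$, the average of $\langle g_j,u_j\rangle\langle g_j,u_j'\rangle-\langle u_j,u_j'\rangle$ exceeds $\theta$ in magnitude with probability at most $2e^{-c\theta^2n}$.
- **(F4) Matrix deviation and Dudley's inequality.** Let $U$ be symmetric and contained in the ball of radius 2, with covering numbers $\mathcal N(U,\rho)$. Then
$$\mathbb E\sup_{u\in U}\big|\|A_iu\|-\|u\|\big|\le\frac C{\sqrt M}\int_0^2\sqrt{\log\mathcal N(U,\rho)}\,d\rho.$$
- **(F5) Gaussian concentration.** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It exceeds its mean by $u$ with probability at most $e^{-u^2/(2\lambda^2)}$.

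### B. Proof of Theorem 1

For two scenes, write $\Gamma^2=\frac1N\sum_i\|A_i(z_i-z_i')\|^2$. The midpoint of their measurements is consistent with both at noise level $\Gamma/2$. If $\|x\|,\|x'\|\le R$, stability therefore implies

$$\|x-x'\|\le2\epsilon R+L\Gamma.\tag{4}$$

The following lemma turns separate near-collisions at the individual sensors into two valid scenes that confuse the whole network.

**Lemma 3.** *Let $G_1,\dots,G_\ell$ be disjoint groups of $n\ge16$ indices, with $\ell n\le K$. Suppose that every family realizes on their union each pattern with at most one zero per group. If $0<\eta\le1$ and a normalized design satisfies*

$$\bar M\log(17/\eta)\le\tfrac18\,\ell\log n,\tag{5}$$

*then there are two scenes, valid for $q=1/2$, with*

$$\|x\|,\|x'\|\le\sqrt{\ell n},\qquad\|x-x'\|\ge\sqrt\ell/2,\qquad\Gamma\le\eta\sqrt{2\ell}.$$

*Proof.* Choose $\alpha_g\in G_g$ independently and uniformly, and let $\xi=\sum_ge_{\alpha_g}$. Put $F_i^2=\mathbb E\|A_i\xi\|^2$. Multiplying the columns by signs, common to all sensors, does not change the problem. Averaging over random signs and using (2), we may assume $\frac1N\sum_iF_i^2\le2\ell$.

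Let $Y_i$ be the vector $\sqrt{M_i}\,A_i\xi/(\eta F_i)$ rounded entrywise to the nearest integer, with $Y_i=0$ if $F_i=0$. Rounding at most doubles absolute values, so $\mathbb E\|Y_i\|_1\le2M_i/\eta$. An integer variable of mean absolute value $u$ has entropy at most $\log(2e(1+u))$, by the maximum-entropy property of the geometric law. Subadditivity and concavity give

$$\mathrm{Ent}(Y_i)\le M_i\log(17/\eta).$$

Draw $\xi_i=\sum_ge_{\beta_{ig}}$ from the conditional law of $\xi$ given $Y_i$, using fresh randomness. The vectors $\xi$ and $\xi_i$ have the same rounded image, so

$$\|A_i(\xi-\xi_i)\|\le\eta F_i.\tag{6}$$

By Fano's inequality and the independence of the $\alpha_g$,

$$\sum_g\big[\Pr(\beta_{ig}=\alpha_g)\log n-\log2\big]\le\sum_gI(\alpha_g;Y_i)\le\mathrm{Ent}(Y_i).$$

By (5), the expected fraction of pairs $(i,g)$ with $\beta_{ig}=\alpha_g$ is at most $1/8+1/4$. Fix an outcome in which this fraction is at most $3/8$.

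We build the scenes separately on each group $G$, dropping the subscript $g$.

- Suppose that no index equals $\beta_i$ for more than $N/2$ sensors. Set $x=\mathbf 1_G$ and $x'=\mathbf 1_G-e_\alpha$. Sensor $i$ misses $\beta_i$ in the first scene and nothing in the second.
- Suppose that $\beta_i=\gamma$ for more than $N/2$ sensors. These sensors miss nothing. Every other sensor misses $\beta_i$ in the first scene and $\gamma$ in the second. If $\gamma\ne\alpha$, set $x=\mathbf 1_G-e_\gamma$ and $x'=\mathbf 1_G-e_\alpha$. If $\gamma=\alpha$, set $x=x'=\mathbf 1_G$.

In all cases $z_i-z_i'=e_\alpha-e_{\beta_i}$ on $G$. Each index is visible to at least half of the sensors, and each mask has at most one zero in $G$. Both scenes are thus valid, and (6) bounds $\Gamma$. They have the same global vector on $G$ only if a majority has $\beta_i=\alpha$, which happens in at most $3\ell/4$ groups. Hence $\|x-x'\|^2\ge\ell/4$. □

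We now prove the four parts.

**a)** Use unblocked masks. Let $X$ be uniform among vectors with exactly $K$ nonzero entries, each equal to $\pm K^{-1/2}$. Put $\Phi x=N^{-1/2}(A_ix)_i$. By (2), $\|\Phi X\|\le2$ with probability at least $1/2$.

Cover this ball by $(17L)^{N\bar M}$ balls of radius $1/(4L)$. By (4), two values of $X$ mapped into one small ball are within distance 1. They therefore share at least $K/2$ signed nonzero entries. The probability that $X$ does so with a given vector is at most $2^K(K/(2T))^{K/2}$. Hence

$$(17L)^{N\bar M}(2K/T)^{K/2}\ge\tfrac12.$$

It follows that $N\bar M\log(17L)\ge\frac K2\log\frac T{8K}\ge cH$.

**b)** If $d\ge16$, place $\ell=\lfloor d/16\rfloor$ groups of size 16 inside a shattered set, and take $\eta=1/(6L)$. If (5) held, Lemma 3 and (4) would give

$$\frac{\sqrt\ell}2\le\frac{\sqrt\ell}4+\frac{\sqrt{2\ell}}6,$$

which is false. The failure of (5) is the required bound.

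If $d<16$, it suffices to show $\bar M\ge1/2$. Otherwise more than half of the sensors take no measurements. For a shattered index $t$, let $e_t$ be visible to just those sensors. It cannot be distinguished from zero, contradicting (4).

**c)** If $K\ge16b$, take $\ell=b$, $n=\lfloor K/b\rfloor$ and $\eta=1/(6L)$. Since $\epsilon=0$, Lemma 3 and (4) again show that (5) fails. If $K<16b$, apply part b) to the subfamily of masks with at most $b$ zeros.

**d)** Put $p=1-q$ and $\eta=1/(2L)$. Let $S$ be a shattered set of size $d$, and now set $F_i^2=\frac1d\sum_{t\in S}\|A_ie_t\|^2$. Say that $U\subseteq S$ *imitates* $t$ at sensor $i$ if some $f\in\{0,\pm1\}^T$ supported on $U$ satisfies $\|A_i(e_t-f)\|\le\eta F_i$.

Given an ordering of $S$, consider the indices not imitated by their predecessors. The subset sums of their columns are more than $\eta F_i$ apart, as one sees from the last index at which two subsets differ. These sums have norm at most $dF_i$. By (F1), there are at most $M_i\log_2(1+4dL)$ such indices. In a random ordering, the probability that the $j$th index is not imitated is nonincreasing in $j$. It is therefore at most $M_i\log_2(1+4dL)/j$.

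Since $pN\ge1$, the sensors can be divided into $n\le3/p$ classes of size at most $pN$. Choose at random an index $\alpha\in S$ and disjoint subsets $S_1,\dots,S_n$ of $S\setminus\{\alpha\}$, each of size $\lceil d/n\rceil-1$. Suppose that

$$\bar M\log_2(1+4dL)\le p^2d/3.$$

Then, for some choice, all but $pN$ sensors have $\alpha$ imitated by the set assigned to their class. Call the imitating vectors $f_i$.

Take $x=\mathbf 1_S$ and $x'=\mathbf 1_S-e_\alpha$. An exceptional sensor misses only $\alpha$, in the first scene, so $z_i=z_i'$. Any other sensor misses $\{f_i=1\}$ in the first scene and $\{f_i=-1\}$ in the second, so $z_i-z_i'=e_\alpha-f_i$. Each entry is missed by at most $pN$ sensors, and $\Gamma\le\sqrt2\eta$ by (2). Now (4) gives $1\le1/\sqrt2$, a contradiction. □

### C. Proof of Lemma 1

Different masks may select parts of a vector with arbitrarily different norms. We first treat finitely many scales and then reduce to that case. Put

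$$n=2K,\qquad B=80n^{3/2}/\theta,\qquad\Lambda=\{2^{-j}:0\le j\le\lceil\log_2(\sqrt nB^n)\rceil\}.$$

*Step 1: A finite union of subspaces.* Fix $\mathcal I$ and supports $S,S'$ of size $n$. For $i\in\mathcal I$, fix $P_i=\lambda_i\,\mathrm{diag}(f_i)$ and $P_i'=\lambda_i'\,\mathrm{diag}(f_i')$, with $\lambda_i,\lambda_i'\in\Lambda$ and $f_i,f_i'\in\mathcal D_i$. We claim that

$$\Big|\sum_{i\in\mathcal I}\langle P_ia,E_iP_i'a'\rangle\Big|\le\frac{\theta m}8\,\max_{i\in\mathcal I}\|P_ia\|\,\max_{i\in\mathcal I}\|P_i'a'\|\tag{7}$$

for all $a,a'$ supported on $S,S'$, and simultaneously for all these choices.

The two maxima are seminorms, and the left side vanishes on their null spaces. After taking quotients, their unit balls have $1/4$-nets of size at most $9^n$. At a pair of net points, (F3) bounds the left side by $\theta m/16$, except with probability $2e^{-c\theta^2mM}$. Then (F1) gives (7).

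The set $\mathcal D_i$ has at most $81(2eK/d)^{2d}$ restrictions to each support. This follows from (F2) when $d<K$, and from counting all binary patterns when $d=K$. Also $\log|\Lambda|\le C\log(eK/\theta)$. The logarithm of the total number of choices and net points is thus at most

$$CH+Cm\big(D+\log(1/\theta)+\log(eN/m)\big).$$

A union bound proves the claim with the stated probability. We work on this event.

*Step 2: Bounded dynamic range.* Suppose that all nonzero magnitudes of $a$ and $a'$ lie in $[1,B^n]$. Choose $f_i,f_i'$ attaining $Z_i^0(a,a')$, with signs that make the inner product nonnegative. If this maximum is zero, take $f_i=f_i'=0$. Otherwise choose the scales so that $\|P_ia\|$ and $\|P_i'a'\|$ lie in $(1/2,1]$. Then (7) gives

$$\sum_{i\in\mathcal I}Z_i^0(a,a')\le\theta m/2.$$

*Step 3: Shrinking large gaps.* For general $a$, sort the nonzero magnitudes in increasing order. Split the list into blocks wherever a consecutive ratio exceeds $B$. Define $\tilde a$ by replacing each such ratio by $B$, keeping the other ratios and the signs, and making the smallest magnitude 1. Its nonzero magnitudes lie in $[1,B^n]$, and on each block it is a positive multiple of $a$.

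If $f\odot a\ne0$, let $h$ be its part in the highest block that it meets. The remainder has norm at most $\sqrt n\|h\|/B$. Hence the normalization of $f\odot a$ is within $2\sqrt n/B$ of $h/\|h\|$. The same holds for $f\odot\tilde a$, with the same unit vector $h/\|h\|$. The two normalizations therefore differ by at most $4\sqrt n/B$.

Define $\tilde a'$ in the same way, and let $W$ be the union of the two supports. Then

$$Z_i^0(a,a')\le Z_i^0(\tilde a,\tilde a')+\frac{8\sqrt n}B\,\|(E_i)_{W,W}\|.$$

Taking $a=a'=e_t$ and $P_i=P_i'=I$ in (7) shows that $\sum_{i\in\mathcal I}\|A_ie_t\|^2\le2m$. Consequently,

$$\sum_{i\in\mathcal I}\|(E_i)_{W,W}\|\le m+\sum_{t\in W}\sum_{i\in\mathcal I}\|A_ie_t\|^2\le5nm.$$

The total correction is at most $40n^{3/2}m/B=\theta m/2$. Together with Step 2, this proves the lemma. □

### D. Proof of Lemma 2

Put $\theta'=\theta/\kappa^2$ and

$$Q(a,a')=\frac1N\sum_i\max_{f,f'\in\mathcal D_i}|\langle f\odot a,E_i(f'\odot a')\rangle|.$$

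It suffices to show $Q\le\theta'$ for unit vectors in $\Sigma_{2K}$. Fix two such vectors and let

$$U_i=\{f\odot a+f'\odot a':f,f'\in\mathcal D_i\},\qquad X_i=\max_{u\in U_i}\big|\|A_iu\|-\|u\|\big|.$$

We have $\log\mathcal N(U_i,\rho)\le Cd\log(C/\rho)$ for $0<\rho\le2$. For $d=K$ this follows from (F1). For $d<K$, apply (F2) to the probability weights $a(t)^2$ and $a'(t)^2$, and note that each of the 81 maps $\phi$ is 2-Lipschitz in each argument.

By (F4) and (F5), $\mathbb EX_i^2\le Cd/M$. Thus $X=(\frac1N\sum_iX_i^2)^{1/2}$ has mean at most $C\sqrt{d/M}$. It is a $2/\sqrt{NM}$-Lipschitz function of the underlying standard Gaussian variables. Hence $X\le\theta'/5$, except with probability $e^{-c\theta'^2NM}$. By polarization,

$$Q(a,a')\le2X+X^2/2\le\theta'/2.$$

Take $1/4$-nets of the unit spheres on all supports of size $2K$. There are at most $e^{CH}$ pairs of net points. Since $Q$ is a seminorm in each argument, a union bound and (F1) finish the proof. □

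### E. Proof of Theorem 2

Apply Lemma 1 with $\theta=1/6$ and $m=\lceil r/12\rceil$. Taking $a=a'=e_t$ and averaging over $\mathcal I$ gives (2).

For each pair $a,a'$, at most $m-1<r/12$ sensors have $Z_i^0(a,a')>1/6$. Given two scenes, discard these sensors for the six unordered pairs from $\{x,x',x-x'\}$, repetitions included. Fewer than $r/2$ sensors are discarded.

The difference $z_i-z_i'$ is the sum of three vectors with disjoint supports:

$$v_i\odot v_i'\odot(x-x'),\qquad v_i\odot(\mathbf 1-v_i')\odot x,\qquad-(\mathbf 1-v_i)\odot v_i'\odot x'.$$

At each remaining sensor, the Cauchy–Schwarz inequality therefore gives

$$\|A_i(z_i-z_i')\|^2\ge(1-3\theta)\|z_i-z_i'\|^2=\tfrac12\|z_i-z_i'\|^2.$$

Consider an index with $x(t)\ne x'(t)$, and assume by symmetry that $|x(t)|\ge|x'(t)|$. At least $r/2$ remaining sensors see it in the first scene. At each of them, $|z_i(t)-z_i'(t)|\ge|x(t)-x'(t)|/2$. Summing over indices proves (3).

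Finally, let the decoder return any scene consistent with the data at noise level $\sigma$. This scene and the true one have $\Gamma\le2\sigma$, so the error is at most $8\sigma/\sqrt q$. □

### F. Proof of Theorem 3

In case a), apply Lemma 1 with $m=N$ and $\theta=\delta^2$. In case b), apply Lemma 2 with $\theta=\delta^2$ and $\kappa=2/\epsilon$. In both cases, every $\tau=\tau_k$ satisfies

$$\frac1N\sum_iZ_i^\tau(a,a')\le\delta^2\quad\text{for all }a,a'\in\Sigma_{2K}\text{ of norm at most }\|x\|+\tau.\tag{8}$$

Taking $a=a'=\tau e_t$ gives (2). The rest of the proof is deterministic, and we write $Z_i$ for $Z_i^\tau$.

Assume inductively that $\hat x\in\Sigma_K$ and that $\Delta=x-\hat x$ has norm at most $\tau$. This holds for $k=0$. We show that the next error is at most $\tau/2\le\tau_{k+1}$. Recall that $\sigma\le\delta^2\tau$.

We repeatedly use one elementary inequality. If $h+g$ is at least as close to $p$ as $h$ is, then

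$$\|g\|^2\le2\langle g,p-h\rangle.\tag{9}$$

*Step 1: Local search.* Call sensor $i$ *regular* if $\|w_i\|\le\delta\tau$ and $Z_i(a,a')\le\delta$ for all $a,a'\in\{\hat x,\Delta\}$. By Markov's inequality, at most $(3\delta+\delta^2)N\le4\delta N$ sensors are not regular. Note that $Z_i(a,a)\le\delta$ implies

$$\|A_i(f\odot a)\|\le(1+\delta)\max\{\|f\odot a\|,\tau\}\qquad(f\in\mathcal D_i).$$

For a regular sensor, let $g_j=(u_i-v_i)\odot\hat x$ after $j$ local updates, and put $n_j=\max\{\|g_j\|,\tau\}$. The next vector to be fitted equals

$$v_i\odot\hat x-E_ig_j+(I+E_i)(v_i\odot\Delta)+A_i^\top w_i.$$

Comparing the fitted mask with $v_i$ in (9) gives

$$\|g_{j+1}\|^2\le2n_{j+1}\big[\delta n_j+(1+\delta)^2\tau\big].$$

Hence $n_{j+1}\le n_j/4+3\tau$. Since $n_0\le\|\hat x\|+\tau$, the choice of $J$ gives $n_J\le5\tau$.

The local error $h_i=z_i-u_i\odot\hat x=v_i\odot\Delta-g_J$ therefore has norm at most $6\tau$. This proves the assertion about local vectors. Moreover,

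$$\|A_ih_i+w_i\|\le6(1+\delta)\tau+\delta\tau\le7\tau.$$

The residual test is passed, and so

$$p_i=z_i+E_ih_i+A_i^\top w_i.\tag{10}$$

*Step 2: The template.* Let $\mathcal G$ be any set of regular sensors that omits at most $7\delta N$ sensors. Define

$$\mu=\frac1N\Big(\sum_{i\in\mathcal G}v_i+\sum_{i\notin\mathcal G}u_i\Big),\qquad\zeta=s-\mu\odot x.$$

Thus an omitted sensor is counted with the mask it currently holds, however wrong that mask is. On the support of $x$ we have $q/2\le\mu(t)\le1$.

Let $a\in\Sigma_{2K}$ be a unit vector. For $i\in\mathcal G$, (10) gives

$$|\langle a,p_i-z_i\rangle|\le\tau Z_i(\tau a,\Delta)+5\tau Z_i(\tau a,\hat x)+\|A_ia\|\,\|w_i\|.$$

By (8), $\frac1N\sum_i\|A_ia\|^2\le2$. These sensors thus contribute at most $6\delta^2\tau+\sqrt2\sigma\le8\delta^2\tau$ to the network average.

For $i\notin\mathcal G$, we have $p_i-u_i\odot x=-u_i\odot\Delta+A_i^\top\rho_i$ with $\|\rho_i\|\le7\tau$. Hence

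$$|\langle a,p_i-u_i\odot x\rangle|\le\tau+7\tau\big(1+Z_i(\tau a,\tau a)\big).$$

These sensors contribute at most $56\delta\tau+7\delta^2\tau$. Altogether,

$$\Big|\Big\langle a,\ \frac1N\sum_ip_i-\mu\odot x\Big\rangle\Big|\le57\delta\tau.$$

Since $s$ is a best $K$-sparse approximation to the average and $\zeta\in\Sigma_{2K}$, (9) yields

$$\|\zeta\|\le114\delta\tau.\tag{11}$$

Applying (11) first to the set of all regular sensors shows that $\|s\|\le\|x\|+\tau$. Thus (8) also applies to $s$. From now on, let $\mathcal G$ consist of the regular sensors with $Z_i(s,a)\le\delta$ for all $a\in\{\hat x,\Delta,s\}$. This set omits at most $7\delta N$ sensors, so (11) holds for its $\mu$ and $\zeta$.

*Step 3: The masks.* Every index satisfies

$$s(t)\big(s(t)-x(t)\big)\le\frac2q\,|s(t)|\,|\zeta(t)|.\tag{12}$$

On the support of $x$, the left side equals $s(t)^2(1-1/\mu(t))+s(t)\zeta(t)/\mu(t)$, whose first term is nonpositive. Off the support, $s(t)=\zeta(t)$.

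For $i\in\mathcal G$, let $v'=\mathrm{Fit}_i(p_i,s)$ and $g=(v'-v_i)\odot s$. By (9) and (10),

$$\|g\|^2\le2\langle g,v_i\odot(x-s)\rangle+2\langle g,E_ih_i+A_i^\top w_i\rangle.$$

The first inner product is the sum of the left side of (12) over the indices with $v_i(t)=1$ and $v'(t)=0$. It is at most $(2/q)\|g\|\|\zeta\|$. The second is at most $8\delta\tau\max\{\|g\|,\tau\}$. By (11),

$$\|g\|^2\le\frac{472\delta}q\,\tau\max\{\|g\|,\tau\}.$$

Since $472\delta/q\le(0.07q^2)^2<1$, we obtain $\|g\|\le0.07q^2\tau$. Also,

$$\|(v'-u_i)\odot s\|\le\|g\|+\|(v_i-u_i)\odot x\|+\|\zeta\|\le(0.07+6+114\delta)\tau\le7\tau.$$

The new mask is therefore accepted at every sensor in $\mathcal G$.

*Step 4: Rescaling.* Outside $\mathcal G$, the mask test guarantees $\|(\hat v_i-u_i)\odot s\|\le7\tau$. Hence

$$\|(\hat\mu-\mu)\odot s\|\le(0.07q^2+49\delta)\tau.$$

The function $\psi(u)=1/\max\{u,q/2\}$ is bounded by $2/q$ and is $4/q^2$-Lipschitz. Applied entrywise, it satisfies $\psi(\mu)\odot\mu\odot x=x$. Therefore

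$$\hat x^{(k+1)}-x=\big(\psi(\hat\mu)-\psi(\mu)\big)\odot s+\psi(\mu)\odot\zeta,$$

and

$$\|\hat x^{(k+1)}-x\|\le\Big(0.28+\frac{196\delta}{q^2}+\frac{228\delta}q\Big)\tau\le\frac\tau2.$$

The new estimate is $K$-sparse, which completes the induction. □

## References

[1] Z. Tian, Z. Zhang, and L. Hanzo, "Distributed multi-view sparse vector recovery," *IEEE Trans. Signal Process.*, vol. 71, pp. 1448–1463, 2023.

[2] X. Tong *et al.*, "Environment sensing considering the occlusion effect: A multi-view approach," *IEEE Trans. Signal Process.*, vol. 70, pp. 3598–3615, 2022.

[3] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[4] J. Matamoros, S. M. Fosson, E. Magli, and C. Antón-Haro, "Distributed ADMM for in-network reconstruction of sparse signals with innovations," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 1, no. 4, pp. 225–234, 2015.

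[5] D. Richards, S. N. Negahban, and P. Rebeschini, "Distributed machine learning with sparse heterogeneous data," arXiv:1912.01417, 2019.

[6] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

[7] M.-H. Yang, "Robust distributed phase retrieval for multi-view compressive networked sensing with outliers," arXiv:2505.24651, 2025.

[8] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758, 2016.

[9] Y. Ni and T. Strohmer, "Auto-calibration and biconvex compressive sensing with applications to parallel MRI," arXiv:2401.10400, 2024.

[10] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

[11] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, 2011.

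[12] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, no. 1, 2015.

[13] S. Nayer and N. Vaswani, "Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections," *IEEE Trans. Inf. Theory*, vol. 69, no. 2, 2023.

[14] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, no. 2, 1985.

[15] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2010.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
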